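\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\eps}{\varepsilon}

\title{On the Hermite spline conjectures:\\ a short counterexample and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pointwise limit theory of \citet{BW07} for estimators of a $k$-monotone
density rests on two conjectured bounds, uniform in the knots, for the error
of a Hermite spline interpolant. From a computer-assisted determinant
calculation, \citet{BFW} concluded that both fail for $k=3$, and they
indicated that the same happens for larger $k$. We show that a single
explicit spline with three terms disproves the first conjecture for every
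$k\ge3$ and the second for every $k\ge5$. The remainder of their claim
cannot be proved, because it is false: we show that the second conjecture
holds for $k=3$ and $k=4$, and we locate the gap in the earlier argument.

\medskip\noindent
\emph{Keywords:} Hermite spline, interpolation error, coalescing knots,
$k$-monotone density.
\end{abstract}

\section{Introduction}

Let $k\ge2$. A density $g$ on $(0,\infty)$ is $k$-monotone when each of the
functions $(-1)^jg^{(j)}$, $0\le j\le k-2$, is convex and nonincreasing.
For $k=2$, the pointwise behavior of the maximum likelihood and least
squares estimators was determined by \citet{GJW}. For general $k$, the
estimators were characterized by \citet{BW10}, and the global rate
$n^{k/(2k+1)}$ for the maximum likelihood estimator is due to \citet{GW}.
The pointwise theory of \citet{BW07} for $k\ge3$ is conditional. It assumes
that the error of a certain Hermite spline interpolant can be bounded
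without reference to the knots, both for truncated powers of degree $k-1$
(Conjecture~\ref{c1} below) and for smooth functions (Conjecture~\ref{c2}).

The interpolation problem was introduced and explored numerically by
\citet{BW05}. The main claim of \citet{BFW} is that Conjecture~\ref{c2}, and
with it Conjecture~\ref{c1}, is false for $k=3$, even if the constant may
depend on the function. Their argument combines the Landau--Kolmogorov
inequality with the symbolic evaluation of two $6\times6$ determinants. An
extension to $k\ge4$ is asserted but not carried out. We know of no other
proof.

The claim cannot be recovered in full, since part of it is incorrect. The
complete answer is as follows.
\begin{center}
\begin{tabular}{lcc}
 & $k=3,4$ & $k\ge5$\\ \hline
Conjecture~\ref{c1} & false & false\\
Conjecture~\ref{c2} & true & false
\end{tabular}
\end{center}
All the negative entries come from one short argument, which needs only
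Taylor's formula and the uniqueness of the interpolant. The idea of letting
knots coalesce is taken from \citet{BFW}. Triples of nearly equal knots, as
used here, also appear among the worst simulated configurations in Table~4
of \citet{BW05}, where the large errors were attributed to numerical
instability.

Section~\ref{s2} recalls the conjectures and states the results.
Section~\ref{s3} contains the counterexample and is independent of what
follows it. Section~\ref{s4} proves Conjecture~\ref{c2} for $k=3,4$.
Section~\ref{s5} explains where the earlier argument breaks down, and
obtains the blow-up found by its determinant calculation in a few lines.

\section{The interpolation problem and the conjectures}\label{s2}

Let $k\ge3$ and $0=\tau_0<\tau_1<\dots<\tau_{2k-3}=1$. Write $\mathcal S$
for the space of functions on $[0,1]$ spanned by the polynomials of degree
at most $2k-1$ and by $(x-\tau_j)_+^{2k-1}$, $1\le j\le 2k-4$. For each
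differentiable $f$ there is exactly one $\Hk f\in\mathcal S$ with
\[
(\Hk f)(\tau_j)=f(\tau_j),\qquad (\Hk f)'(\tau_j)=f'(\tau_j),
\qquad 0\le j\le 2k-3
\]
(\citealp{KZ}; see \citealp[Section~2.1]{BW05}). The operator $\Hk$ enters
the statistical problem because, across $2k-2$ consecutive knots of the
least squares estimator, the $k$-fold integral of that estimator is the
interpolant of the $(k-1)$-fold integral of the empirical distribution
function.

\subsection{The two conjectures}

Below, $\|\cdot\|$ is the (essential) supremum norm on $[0,1]$, and
$\sup_\tau$ is taken over all $0<\tau_1<\dots<\tau_{2k-4}<1$.

\begin{conjecture}\label{c1}
With $b_t(x)=(x-t)_+^{k-1}/(k-1)!$, one has
$\sup_\tau\sup_{0<t<1}\|b_t-\Hk b_t\|<\infty$.
\end{conjecture}

\begin{conjecture}\label{c2}
For some constant $c_k$, every $f\in C^{2k}[0,1]$ satisfies
\begin{equation}\label{bound}
\sup_\tau\|f-\Hk f\|\le c_k\|f^{(2k)}\|.
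\end{equation}
\end{conjecture}

The counterexample proposed by \citet{BFW} is the perfect spline
\[
S_*(x)=\frac1{(2k)!}\Big(x^{2k}+2\sum_{j=1}^{2k-4}(-1)^j(x-\tau_j)_+^{2k}\Big).
\]
It belongs to the class $W_\infty^{2k}\supset C^{2k}[0,1]$ of functions with
a Lipschitz derivative of order $2k-1$, and $\|S_*^{(2k)}\|=1$.

\subsection{Results}

\begin{theorem}\label{t1}
{\rm(i)} Conjecture~\ref{c1} is false for every $k\ge3$.

{\rm(ii)} Conjecture~\ref{c2} is false for every $k\ge5$. In fact, there is
a monomial $f$, depending only on $k$, with $\sup_\tau\|f-\Hk f\|=\infty$.
\end{theorem}

\begin{theorem}\label{t2}
Conjecture~\ref{c2} is true for $k=3$, with $c_3=1/720$, and for $k=4$. In
both cases \eqref{bound} holds for all $f\in W^{2k}_\infty$.
\end{theorem}

\section{Unboundedness of the interpolation error}\label{s3}

We exhibit a spline that is much larger than its values and slopes at the
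knots. Fix $\tau_3,\dots,\tau_{2k-3}$ and put $a=\tau_3$ (so $a=1$ if
$k=3$). For $0<\eps<a/6$, let $\tau_1=a-2\eps$ and $\tau_2=a-\eps$. No
constant in this section depends on $\eps$. Define $\sigma\in\mathcal S$ by
\[
\sigma=\varphi_{\tau_1}-2\varphi_{\tau_2}+\varphi_{\tau_3},
\qquad\text{where}\quad \varphi_t(x)=t\,(1-x/t)_+^{2k-1}.
\]
This spline has three properties.
\begin{enumerate}
\item[(a)] $\sigma$ and $\sigma'$ vanish at $0$ and on $[a,1]$. At $0$,
this is because $\varphi_t(0)=t$ and $\varphi_t'(0)=1-2k$ are affine in $t$.
\item[(b)] $\sigma^{(j)}=O(\eps^{2k-1-j})$ on $[a-3\eps,a]$ for
$0\le j\le 2k-2$, since each of the three terms satisfies this estimate.
\item[(c)] $\sigma(a/2)\ge c\,\eps^2$ with $c>0$. Indeed, $\sigma(x)$ is a
second difference in $t$ with step $\eps$, and
\[
\partial_t^2\varphi_t(x)=(2k-1)(2k-2)\,x^2t^{-3}(1-x/t)^{2k-3}
\]
has a positive lower bound for $x=a/2$ and $2a/3\le t\le a$.
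\end{enumerate}
By uniqueness, $\Hk f=\sigma$ for any $f$ with the same values and slopes as
$\sigma$ at all the $\tau_j$. It remains to choose a small such $f$.

\begin{proof}[Proof of Theorem~\ref{t1}(i)]
Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-3]$ and to $1$ on
$[-2,\infty)$, and let $f(x)=\chi((x-a)/\eps)\,\sigma(x)$. By (a),
$\Hk f=\sigma$, and $f$ is supported in $[a-3\eps,a]$. By (b) and the
Leibniz rule, $f^{(k)}=O(\eps^{k-1})$, so $\int_0^1|f^{(k)}|=O(\eps^k)$.
Taylor's formula reads $f=\int_0^1b_t\,f^{(k)}(t)\,dt$. The operator $\Hk$
involves only finitely many values and slopes, so it passes under the
integral. As $f(a/2)=0$, (c) gives
\[
c\,\eps^2\le\sigma(a/2)=\int_0^1(\Hk b_t-b_t)(a/2)\,f^{(k)}(t)\,dt
\le O(\eps^k)\,\sup_t\|b_t-\Hk b_t\|.
\]
Since $k>2$, the supremum tends to infinity as $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(ii)]
Let $w(x)=x^2\prod_{j=4}^{2k-3}(x-\tau_j)^2$, a fixed polynomial with
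$w(a)\ne0$. Let $q$ be the polynomial of degree at most $5$ having the
values and slopes of $\sigma/w$ at $\tau_1,\tau_2,\tau_3$. Then $f=wq$ has
degree at most $4k-5$, and $\Hk f=\sigma$ by (a). By (b), the values and
slopes of $y\mapsto q(a+\eps y)$ at $y=-2,-1,0$ are $O(\eps^{2k-1})$, and
hence so are its coefficients. The coefficients of $q$, and of $f$, are
therefore $O(\eps^{2k-6})$. Now (c) gives
\[
c\,\eps^2\le(\Hk f)(a/2)\le O(\eps^{2k-6})\max_{0\le j\le4k-5}\|\Hk[x^j]\|.
\]
Since $2k-6>2$, the maximum tends to infinity as $\eps\to0$. The error is
thus unbounded for at least one of these finitely many monomials.
\end{proof}

For fixed knots, $S_*$ has an error at least as large as that of any
$f\in C^{2k}[0,1]$ with $\|f^{(2k)}\|\le1$; this is inequality~(10) of
\citet{BW05}, credited there to Shadrin. So for $k\ge5$ the error for $S_*$
is unbounded as well.

\section{Boundedness of the error for $k=3$ and $k=4$}\label{s4}

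We use two classical facts about divided differences. The first is the
Hermite--Genocchi formula \citep[see][]{dB05}: for $F\in W^r_\infty$ and
nodes that are not all equal,
\begin{equation}\label{HG}
F[t_0,\dots,t_r]=\frac1{r!}\,\mathbb E\,
F^{(r)}(\lambda_0t_0+\dots+\lambda_rt_r),
\end{equation}
where $\lambda$ is uniformly distributed on the simplex
$\{\lambda_i\ge0,\ \sum\lambda_i=1\}$.

The second is the total positivity of B-splines. Let
$t_1\le t_2\le\cdots$ satisfy $t_i<t_{i+r}$, let $B_i(y)$ be the divided
difference of $(\cdot-y)_+^{r-1}$ at $t_i,\dots,t_{i+r}$, and let
$y_1<\dots<y_m$. Then all minors of the matrix $(B_i(y_j))$ are nonnegative
\citep{Karlin,dB76,dBD}. A matrix with this property does not increase the
number of sign changes of a vector \citep[Chapter~5]{Karlin}. In particular,
for any real $\gamma_1,\dots,\gamma_m$,
\begin{equation}\label{VD}
i\mapsto\sum_{j=1}^m\gamma_jB_i(y_j)\quad
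\text{has at most $m-1$ sign changes.}
\end{equation}

\subsection{The three central intervals}

Let $z_1\le\dots\le z_{4k-4}$ list each $\tau_j$ twice. Put $m=2k-4$ and
\[
\omega_l(x)=(x-z_{l+1})\cdots(x-z_{l+2k}),\qquad 0\le l\le m.
\]
The next lemma compares the spline with the polynomial interpolants at $2k$
consecutive nodes, in the spirit of the Neville--Aitken formula and its
generalization by \citet{Muhl}.

\begin{lemma}\label{l1}
For $k\ge3$, $f\in W^{2k}_\infty$ and $\tau_{k-3}\le x\le\tau_k$,
\[
|f(x)-\Hk f(x)|\le\frac{\|f^{(2k)}\|}{(2k)!}\,\max_{0\le l\le m}|\omega_l(x)|.
\]
\end{lemma}

\begin{proof}
Let $s=\Hk f$ and $E=f-s$. We may assume that $x$ is not a node, so that
$z_m=\tau_{k-3}<x<\tau_k=z_{2k+1}$. Insert $x$ into the sequence $(z_i)$.
It occupies a position between $m+1$ and $2k+1$, so each of the $m+1$
blocks of $2k+1$ consecutive terms contains it. These blocks are thus
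$W_l=(z_{l+1},\dots,z_{l+2k},x)$, $0\le l\le m$, up to order. Because $E$
vanishes at the $z_i$ with multiplicity,
\[
s[W_l]=f[W_l]-\frac{E(x)}{\omega_l(x)},\qquad\text{and}\qquad
|f[W_l]|\le\frac{\|f^{(2k)}\|}{(2k)!}\quad\text{by \eqref{HG}}.
\]
The signs of the $\omega_l(x)$ alternate, since
$\omega_{l+1}(x)/\omega_l(x)=(x-z_{l+2k+1})/(x-z_{l+1})<0$ for $l<m$. If the
asserted bound failed, then $s[W_0],\dots,s[W_m]$ would have $m$ sign
changes. But $s$ is a polynomial of degree at most $2k-1$ plus
$\sum_{j=1}^m\gamma_j(\cdot-\tau_j)_+^{2k-1}$, so this contradicts
\eqref{VD} with $r=2k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2} for $k=3$]
Here $[\tau_{k-3},\tau_k]=[0,1]$ and $|\omega_l|\le1$, so Lemma~\ref{l1}
gives \eqref{bound} with $c_3=1/6!$.
\end{proof}

\subsection{The end intervals when $k=4$}

\begin{proof}[Proof of Theorem~\ref{t2} for $k=4$]
Assume $\|f^{(8)}\|\le1$, let $E=f-\mathcal H_4f$, and let $C$ denote
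absolute constants. Put $\delta=\tau_4-\tau_1$. Each $\omega_l$ has at least
six of its eight zeros in $[\tau_1,\tau_4]$, so Lemma~\ref{l1} gives
\begin{equation}\label{mid}
|E|\le\delta^6/8!\quad\text{on }[\tau_1,\tau_4].
\end{equation}
By the symmetry $x\mapsto1-x$, it suffices to bound $E$ on $[0,\tau_1]$.

\smallskip
\emph{Step 1: separating a smooth part.}
Choose $j\in\{1,2,3\}$ with $h=\tau_{j+1}-\tau_j\ge\delta/3$. Let $p$ be the
polynomial that agrees with $\mathcal H_4f$ on $[\tau_j,\tau_{j+1}]$, and
let $G=f-p$ on $[0,1]$. By \eqref{mid} and $|G^{(8)}|\le1$, the Taylor
polynomial of degree $7$ of $G$ at $\tau_j$ is bounded by $\delta^6$ on
$[\tau_j,\tau_{j+1}]$. Rescaling and the equivalence of norms on
polynomials of degree at most $7$ yield
$|G^{(i)}(\tau_j)|\le C\delta^6h^{-i}\le C$ for $i\le6$. Consequently
\[
g(x)=G(x)-G^{(7)}(\tau_j)\,(x-\tau_j)^7/7!
\quad\text{satisfies}\quad \|g^{(i)}\|\le C,\quad 0\le i\le 8.
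\]
On $[0,\tau_j]$, the difference $E-g$ is a linear combination of the
functions $(\tau_i-x)_+^7$, $1\le i\le j$. Put $u_i=1/\tau_i$, so that
$u_1>u_2>u_3>1$, and let $\psi_i(x)$ be the divided difference of
$u\mapsto(1-ux)_+^7$ at $u_1,\dots,u_i$. Then
\begin{equation}\label{dec}
E=g+A_1\psi_1+A_2\psi_2+A_3\psi_3\quad\text{on }[0,\tau_j],
\qquad\text{with $A_i=0$ for $i>j$.}
\end{equation}
By \eqref{HG}, $|\psi_i(x)|\le21x^{i-1}$, and $x\le1/u_1$ on $[0,\tau_1]$.
It is therefore enough to prove that $|A_i|\le Cu_1^{i-1}$ for $i=1,2,3$.

\smallskip
\emph{Step 2: the first two coefficients.}
Near $x=0$ we have $\psi_1=1-7u_1x+O(x^2)$, $\psi_2=-7x+O(x^2)$ and
$\psi_3=O(x^2)$. The conditions $E(0)=E'(0)=0$ give $A_1=-g(0)$ and
$7A_2=g'(0)-7u_1A_1$. Hence $|A_1|\le C$ and $|A_2|\le Cu_1$.

\smallskip
\emph{Step 3: the third coefficient.}
We may assume $j=3$. For any function $F$, write $\widehat F(v)=v^7F(1/v)$.
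Then $\widehat\psi_i(v)$ is the divided difference of $u\mapsto(v-u)_+^7$ at
$u_1,\dots,u_i$. Let $\Lambda$ denote the fifth divided difference at
$u_1,u_1,u_2,u_2,u_3,u_3$. Since $\widehat E$ has double zeros at these three
points, $\Lambda\widehat E=0$.

On $[u_3,u_1]$ we have $\widehat\psi_1=0$ and
$|\widehat\psi_2^{(5)}|\le Cu_1$. Moreover $|\widehat g^{(5)}|\le Cu_1^2$
there, because $\widehat g^{(5)}(v)$ is a fixed linear combination of the
terms $v^{2-i}g^{(i)}(1/v)$, $0\le i\le5$. So \eqref{dec}, \eqref{HG} and
Step~2 imply
\[
|A_3|\,|\Lambda\widehat\psi_3|\le Cu_1^2 .
\]

To bound $\Lambda\widehat\psi_3$ from below, apply \eqref{HG} twice:
\[
\widehat\psi_3(v)=21\,\mathbb E\,(v-X)_+^5,\qquad
\Lambda\widehat\psi_3=21\,\mathbb P(X<Y).
\]
Here $X=\sum_{i=1}^3\lambda_iu_i$ and $Y=\sum_{i=1}^3\mu_iu_i$, where
$\lambda$ and $\mu$ are independent Dirichlet vectors with parameters
$(1,1,1)$ and $(2,2,2)$. The difference
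\[
Y-X=(\mu_1-\lambda_1)(u_1-u_2)+(\lambda_3-\mu_3)(u_2-u_3)
\]
is positive on the event $\{\mu_1>1/2,\ \lambda_3>1/2\}$. The probability of
this event is positive and does not depend on the knots. Thus
$|A_3|\le Cu_1^2$, as required.
\end{proof}

\section{The earlier argument and the statistical problem}\label{s5}

\subsection{The use of the Landau--Kolmogorov inequality}

Let $\mathcal E_k=\Hk S_*-S_*$. \citet{BFW} argue that a uniform bound on
$\mathcal E_k$, together with $|\mathcal E_k^{(2k)}|=1$, would give a
uniform bound on $\mathcal E_k^{(2k-1)}$ by the Landau--Kolmogorov
inequality. That inequality requires $\mathcal E_k^{(2k-1)}$ to be
absolutely continuous. Here this derivative jumps at the knots, and
$|\mathcal E_k^{(2k)}|=1$ holds only between them, so the step is invalid.

What their determinants show is that $\mathcal E_3^{(5)}$ is unbounded when
$\tau_2=2\tau_1\to0$. This is correct, although
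$\|\mathcal E_3\|\le1/720$ for all knots by Theorem~\ref{t2}. (The same
bound shows that the simulated values near $2/720$ for $k=3$ in Table~2 of
\citet{BW05} cannot be accurate.) The blow-up of the derivative can be
obtained for every $k$ without determinants.

\begin{proposition}
For $k\ge3$ there is a constant $c>0$ such that
$\|\mathcal E_k^{(2k-1)}\|\ge c/\eta$ whenever $\eta=\tau_{2k-4}\le1/2$.
\end{proposition}

\begin{proof}
Let $M=\|\mathcal E_k^{(2k-1)}\|$, which is a Lipschitz constant for
$\mathcal E_k^{(2k-2)}$. Counting multiplicities, $\mathcal E_k$ has at
least $4k-6\ge2k-1$ zeros in $[0,\eta]$. By Rolle's theorem, each
$\mathcal E_k^{(j)}$ with $j\le2k-2$ has a zero there, whence
$|\mathcal E_k^{(j)}(\eta)|\le M\eta^{2k-1-j}\le M\eta$. On $[\eta,1]$,
\[
\mathcal E_k(x)=T(x)+\gamma(x-\eta)^{2k-1}-(x-\eta)^{2k}/(2k)!
\]
for some $\gamma$, where the Taylor polynomial $T$ of degree $2k-2$ has
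coefficients $O(M\eta)$. Eliminating $\gamma$ by means of the double zero
at $1$, we get
\[
0=(2k-1)\mathcal E_k(1)-(1-\eta)\mathcal E_k'(1)
 =O(M\eta)+(1-\eta)^{2k}/(2k)!,
\]
with an implied constant depending only on $k$. The claim follows.
\end{proof}

\subsection{Consequences for $k$-monotone estimation}

The statistical conclusion of \citet{BFW} stands. By Theorem~\ref{t1}(i),
the bound that \citet{BW07} assume in order to control the empirical
process term is unavailable for every $k\ge3$. The bound they assume for the
smooth remainder term is valid exactly when $k\le4$. Our counterexamples
require coalescing knots, so they do not rule out the approach, proposed by
\citet{BFW}, of showing that the knots of the estimators remain separated.
Nor do they decide whether the conjectured pointwise rate $n^{k/(2k+1)}$ is
correct.

\end{document}
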